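\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A short proof of the non-asymptotic bounds\\ for stochastic streaming gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the bound of Godichon-Baggioni, Werge and Wintenberger on the mean squared error of stochastic gradient descent with time-varying mini-batches. The error recursion is never unrolled. An induction of a few lines replaces the five technical propositions of the original proof, and bounds the error by the maximum of the transient and noise terms instead of their sum. It needs no monotonicity, so it covers all the polynomial schedules of their framework, including the rounding of the batch sizes. For arbitrary learning rates it gives an explicit extra factor, which we show cannot be omitted. The same induction controls the fourth moment, and so leads to the Cram\'er-Rao rate for Polyak-Ruppert averaging.
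\end{abstract}

\section{Introduction}

A model trained on a data stream is updated whenever a new block of observations arrives, and the blocks need not have the same size. The standard tools for this task are the Stochastic Gradient (SG) method \cite{RM} and its Polyak-Ruppert average \cite{PJ,Ruppert}. Bach and Moulines \cite{BM} bounded their errors in finite time for one observation per step. Godichon-Baggioni, Werge and Wintenberger \cite{GWW} extended these bounds to time-varying mini-batches.

Both works allow the first steps to be so large that the error grows before it decays, and much of the effort in their proofs goes into this phase. They expand a scalar recursion into sums of products, cut the sums and the products at two different times, and estimate the pieces separately.

\textbf{Contributions.} We prove the main bound of \cite{GWW}, their Theorem~1, without this expansion. The idea is to absorb the additive noise into the multiplier of the recursion, in one way before the steps become small and in another way afterwards. The resulting bound is slightly sharper, and it applies to the non-monotone schedules that the original argument leaves out. We then use the same induction for the fourth moment. To make the route to the Cram\'er-Rao rate complete, we also include the averaging bound \cite[Theorem~2]{GWW}, with its classical proof. No result of \cite{GWW} is assumed.

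\textbf{Organization.} Sections~\ref{sec:problem} and~\ref{sec:algo} recall the setting and the algorithms. Section~\ref{sec:analysis} states the results and compares them with earlier work, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{sec:proofs}, and the induction itself is Proposition~\ref{prop:main} in Appendix~\ref{sec:technical}.

\section{Problem formulation}\label{sec:problem}

The setting is that of \cite{GWW}. The objective $F(\theta)=\E[f(\theta)]$ is defined on $\R^d$, and its minimizer $\theta^*$ lies in a closed convex set $\Theta$. We exclude the trivial case $\Theta=\{\theta^*\}$.

\begin{assumption}[$\mu$-quasi-strong convexity]\label{as:convex}
$F$ is differentiable, $\nabla F(\theta^*)=0$, and for some $\mu>0$ and all $\theta\in\Theta$,
\[
F(\theta^*)\ge F(\theta)+\langle\nabla F(\theta),\theta^*-\theta\rangle+\tfrac{\mu}{2}\norm{\theta-\theta^*}^2 .
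\]
\end{assumption}

\begin{assumption}[$C_\nabla$-smoothness]\label{as:smooth}
For some $C_\nabla>0$ and all $\theta\in\Theta$, $\norm{\nabla F(\theta)}\le C_\nabla\norm{\theta-\theta^*}$.
\end{assumption}

\textbf{Streaming framework and notation.} At time $t\ge1$ we receive $n_t\ge1$ differentiable random functions $f_{t,1},\dots,f_{t,n_t}$. All these functions and the starting point $\theta_0$ are independent. We write $N_t=n_1+\dots+n_t$, $a_+=\max\{a,0\}$, $\norm{X}_{L^p}=(\E\norm{X}^p)^{1/p}$, and
\[
W_t=\{i\in\N:\ t/2\le i\le t\}.
\]

\section{Stochastic streaming gradient algorithms}\label{sec:algo}

Let $\mathcal P_\Theta$ be the Euclidean projection onto $\Theta$. Given learning rates $\gamma_t>0$ and $\theta_0\in\Theta$, the projected stochastic streaming gradient algorithm is
\begin{flalign}\label{eq:ssg}
\textbf{(SSG/PSSG)} && \theta_t&=\mathcal P_\Theta\Big(\theta_{t-1}-\frac{\gamma_t}{n_t}\sum_{j=1}^{n_t}\nabla f_{t,j}(\theta_{t-1})\Big). &&
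\end{flalign}
The unprojected algorithm SSG is the case $\Theta=\R^d$; here, as in \cite{GWW}, the assumptions are used at every iterate. The average of SSG is
\begin{flalign}\label{eq:assg}
\textbf{(ASSG)} && \bar\theta_t&=\frac1{N_t}\sum_{i=1}^{t}n_i\theta_{i-1}. &&
\end{flalign}

\section{Non-asymptotic convergence analysis}\label{sec:analysis}

The standing choice of \cite{GWW} is the \emph{polynomial schedule}
\begin{equation}\label{eq:poly}
\gamma_t=C_\gamma n_t^\beta t^{-\alpha},\qquad n_t=\lceil C_\rho t^\rho\rceil,
\end{equation}
with $C_\gamma>0$, $C_\rho\in\N$, $\beta\in[0,1]$ and $\rho\in(-1,1)$. We allow any $\alpha\ge0$, and we impose \eqref{eq:poly} only where we say so. The quantities to be bounded are
\[
\delta_t=\E\norm{\theta_t-\theta^*}^2,\qquad \Delta_t=\E\norm{\theta_t-\theta^*}^4,\qquad \bar\delta_t=\E\norm{\bar\theta_t-\theta^*}^2 .
\]
Let $p\in\{2,4\}$ and $\theta_0\in L^p$. The following conditions are required for all $t,j$ and all $\theta\in\Theta$.

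\begin{assumption}[unbiased gradients]\label{as:unbiased}
$\E[\nabla f_{t,j}(\theta)]=\nabla F(\theta)$.
\end{assumption}

\begin{assumption}[$C_f$-expected smoothness]\label{as:lip}
$\norm{\nabla f_{t,j}(\theta)-\nabla f_{t,j}(\theta^*)}_{L^p}\le C_f\norm{\theta-\theta^*}$, with $C_f>0$.
\end{assumption}

\begin{assumption}[$\sigma$-gradient noise]\label{as:noise}
$\norm{\nabla f_{t,j}(\theta^*)}_{L^p}\le\sigma$, with $\sigma>0$.
\end{assumption}

\subsection{Stochastic streaming gradients}\label{sec:ssg}

We measure the size of step $i$ by
\begin{equation}\label{eq:eta}
\eta_i=\frac{2C_f^2+(n_i-1)C_\nabla^2}{n_i}\,\gamma_i .
\end{equation}
For a given $t$, let $s$ be the first $i\in W_t$ with $2\eta_i<\mu$, or $s=t$ if there is none. Put
\begin{equation}\label{eq:kappa}
\kappa_t=\exp\Big(\sum_{s<i\le t}(\eta_i-\mu)_+\gamma_i\Big).
\end{equation}
This factor equals $1$ unless, within $W_t$, the sequence $(\eta_i)$ is below $\mu/2$ and later climbs above $\mu$. In particular, $\kappa_t=1$ whenever
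\begin{equation}\label{eq:doubling}
\eta_j\le2\eta_i\qquad\text{for all } i\le j\text{ in }W_t .
\end{equation}

\begin{theorem}[SSG/PSSG]\label{thm:ssg}
Let Assumptions~\ref{as:convex}--\ref{as:noise} hold with $p=2$. For all sequences $(\gamma_i)$ and $(n_i)$ and all $t\ge1$, the iterates \eqref{eq:ssg} satisfy
\begin{equation}\label{eq:max}
\delta_t\le\max\Big\{K\exp\Big(2\sum_{i=1}^t\eta_i\gamma_i-\mu\sum_{i\in W_t}\gamma_i\Big),\ \ \kappa_t\,\frac{2\sigma^2}{\mu}\max_{i\in W_t}\frac{\gamma_i}{n_i}\Big\},
\end{equation}
where $K=\max\{\delta_0,\sigma^2/C_f^2\}$. For every polynomial schedule \eqref{eq:poly}, and for every schedule satisfying \eqref{eq:doubling}, such as one with $(\eta_i)$ non-increasing, it follows that
\begin{equation}\label{eq:original}
\delta_t\le\exp\Big(-\mu\sum_{i\in W_t}\gamma_i\Big)\pi_t+\frac{2\sigma^2}{\mu}\max_{i\in W_t}\frac{\gamma_i}{n_i},
\end{equation}
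where
\[
\pi_t=\exp\Big(4C_f^2\sum_{i=1}^t\frac{\gamma_i^2}{n_i}+2C_\nabla^2\sum_{i=1}^t\ind{n_i>1}\gamma_i^2\Big)\Big(\delta_0+\frac{2\sigma^2}{C_f^2}\Big).
\]
\end{theorem}

Inequality \eqref{eq:original} is the bound of \cite[Theorem~1]{GWW}, with the same constants.

\textbf{Sketch of proof.} Expanding a square gives $\delta_i\le(1-2\mu\gamma_i+\eta_i\gamma_i)\delta_{i-1}+\nu_i\gamma_i$, with $\nu_i=2\sigma^2\gamma_i/n_i$. So if $y$ bounds $\delta_{i-1}$ and $\nu_i\le cy$, then $e^{(\eta_i+c-2\mu)\gamma_i}y$ bounds $\delta_i$. We take $c=\eta_i$ up to time $s$, and $c=\mu$ afterwards.

\textbf{Range of learning rates.} In \cite{GWW}, the bound \eqref{eq:original} is worded for any learning rate, but it is deduced from a proposition that requires $(\gamma_i)$ and $(\eta_i)$ to decrease. This requirement can fail even for \eqref{eq:poly}, because $n_i$ moves by jumps. Theorem~\ref{thm:ssg} gives \eqref{eq:original} both in the decreasing case and for the whole family \eqref{eq:poly}.

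For unrestricted sequences \eqref{eq:original} is false, even if $\sum\gamma_i=\infty$ and $\sum\gamma_i^2<\infty$. Take $\Theta=\R$, $\theta_0=0$, $n_i=1$ and $f_{i,1}(\theta)=\theta^2/2-\varepsilon_i\theta$, where the $\varepsilon_i$ are independent uniform signs. Then $\mu=C_\nabla=C_f=\sigma=1$. Fix $T$, and let $\gamma_T=3$ and $\gamma_i=i^{-2/3}$ for $i\ne T$. Since $\theta_T=-2\theta_{T-1}+3\varepsilon_T$, we have $\delta_T\ge9$. As $T\to\infty$, the constant $\pi_T$ stays bounded and $\sum_{i\in W_T}\gamma_i\to\infty$, so the right-hand side of \eqref{eq:original} at $t=T$ tends to $6$. Hence $\kappa_t$ cannot be dropped from \eqref{eq:max}.

\textbf{Related work.} The one-step recursion is that of \cite{BM,GWW}. The roles of the time $t/2$ and of a time at which the steps become small also come from these papers. What we change is the way the recursion is solved, which takes Propositions~1--5 in \cite{GWW}; the last of these is reused in \cite[Proposition~6.1]{GT}. Comparison arguments for such recursions go back to Chung \cite{Chung}. The closest one we know is the extension lemma of Jiang, Li, Milzarek and Qiu \cite[Lemma~2.5]{JLMQ}, which resembles the second half of our induction but requires every step to contract. Absorbing an additive term into a multiplier is also a known device; see \cite[Lemma~A.2]{BG} for geometric sequences. Our contribution is the two choices of $c$ and the rule for switching between them, which handle expanding and non-monotone steps with no loss in the constants.

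\subsection{Polyak-Ruppert averaging}\label{sec:assg}

The analysis of the average involves the fourth moment. Its square root obeys a recursion of the same form as $\delta_t$, so the same induction applies.

\begin{lemma}[fourth moment]\label{lem:fourth}
Let Assumptions~\ref{as:convex}--\ref{as:noise} hold with $p=4$, and put $K'=\max\{\Delta_0^{1/2},\sigma^2/C_f^2\}$. If \eqref{eq:doubling} holds, then
\[
\Delta_t^{1/2}\le\max\Big\{K'\exp\Big(32\sum_{i=1}^t\eta_i\gamma_i-\mu\sum_{i\in W_t}\gamma_i\Big),\ \ \frac{5\sigma^2}{\mu}\max_{i\in W_t}\frac{\gamma_i}{n_i}\Big\}.
\]
\end{lemma}

\textbf{Related work.} This takes the place of \cite[Lemma~1]{GWW}, whose proof sorts quadruples of indices within a mini-batch. Our noise term is smaller, but our transient term has a larger multiple of $\sum\gamma_i^2$ in the exponent. We avoid the quadruples by means of the smoothness inequality for $L^4$ \cite{Pinelis,Rio}. This way of bounding moments of SG iterates is known; see \cite[Proposition~1]{LLSW}.

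\begin{assumption}[$C_\nabla'$-Lipschitz Hessian]\label{as:hessian}
$F$ is twice differentiable and, with $H=\nabla^2F(\theta^*)$, we have $\norm{\nabla^2F(\theta)-H}\le C_\nabla'\norm{\theta-\theta^*}$ on $\Theta$.
\end{assumption}

\begin{assumption}[covariance of the scores]\label{as:cov}
$\E[\nabla f_{t,j}(\theta^*)\nabla f_{t,j}(\theta^*)^\top]\preceq\Sigma$ for all $t,j$.
\end{assumption}

\begin{theorem}[ASSG]\label{thm:assg}
Let $\Theta=\R^d$, and let Assumptions~\ref{as:convex}--\ref{as:cov} hold with $p=4$. Put $\Lambda=\operatorname{Tr}(H^{-1}\Sigma H^{-1})$ and $w_i=n_i/\gamma_i$. For all sequences $(\gamma_i)$ and $(n_i)$ and all $t\ge1$,
\begin{align*}
\bar\delta_t^{1/2}\le\frac{\Lambda^{1/2}}{N_t^{1/2}}+\frac1{\mu N_t}\bigg[&\sum_{i=1}^{t-1}|w_{i+1}-w_i|\delta_i^{1/2}+w_t\delta_t^{1/2}+(w_1+n_1C_f)\delta_0^{1/2}\\
&+C_f\Big(\sum_{i=1}^{t-1}n_{i+1}\delta_i\Big)^{1/2}+\frac{C_\nabla'}{2}\sum_{i=0}^{t-1}n_{i+1}\Delta_i^{1/2}\bigg].
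\end{align*}
\end{theorem}

This is \cite[Theorem~2]{GWW}, with $C_\nabla'/2$ in place of $C_\nabla'$. Its proof is the linearization used in \cite{PJ,BM,GWW}, and we claim no novelty for it. The simplification lies in the moment bounds that turn it into a rate.

\begin{corollary}[ASSG with time-varying mini-batches]\label{cor:rate}
In the setting of Theorem~\ref{thm:assg}, take the schedule \eqref{eq:poly} with $\alpha-\beta\rho_+\in(1/2,1)$. Let $\phi=(\alpha+(1-\beta)\rho_+)/(1+\rho_+)$, which lies in $(1/2,1)$. Then
\[
\delta_t=\Oh(N_t^{-\phi})\qquad\text{and}\qquad
\bar\delta_t^{1/2}\le\frac{\Lambda^{1/2}}{N_t^{1/2}}+\Oh\big(N_t^{-(1-\phi/2)}+N_t^{-\phi}\big).
\]
\end{corollary}

These are the rates of \cite[Corollaries~1--4]{GWW}. We do not track the constants in the $\Oh(\cdot)$ terms, and we do not treat the average of the projected iterates.

\section{Conclusions}\label{sec:conclusion}

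The second and fourth moments of streaming SG iterates are both controlled by one short induction. It recovers the mean squared error bound of \cite{GWW} with its constants, and shows that this bound can fail only if small steps are followed by large ones.

\textbf{Future perspectives.} Proposition~\ref{prop:main} is deterministic. It may therefore also shorten analyses that lead to similar recursions, such as those for dependent streams \cite{GWW2} and for adaptive methods \cite{GT}.

\appendix

\section{Proofs}\label{sec:proofs}

Write $e_i=\theta_i-\theta^*$ and $h_i=\nabla F(\theta_i)$. Let $\F_i$ be generated by $\theta_0$ and the first $i$ mini-batches. By independence, Assumptions~\ref{as:unbiased}--\ref{as:noise} apply to $f_{i,j}$ at $\theta=\theta_{i-1}$, conditionally on $\F_{i-1}$.

We use two standard facts (for the first, compare \cite{NNG}). For $\theta\in\Theta$ and $u=\theta-\theta^*$,
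\begin{equation}\label{eq:basic}
\langle\nabla F(\theta),u\rangle\ge\mu\norm{u}^2,\qquad \norm{\nabla F(\theta)}\le\min\{C_\nabla,C_f\}\norm{u}.
\end{equation}
The second follows from Assumptions~\ref{as:smooth}--\ref{as:lip} and Jensen's inequality. For the first, let $g(r)=(F(\theta^*+ru)-F(\theta^*))/r$ on $(0,1]$. Assumption~\ref{as:convex} says that $g(0+)=0$ and $g'\ge\mu\norm u^2/2$. Hence $\langle\nabla F(\theta),u\rangle=g(1)+g'(1)\ge\mu\norm u^2$. Together, the two facts give $\mu\le\min\{C_\nabla,C_f\}$.

\subsection{Proofs for Section~\ref{sec:ssg}}

\begin{proof}[Proof of Theorem~\ref{thm:ssg}]
Given $\F_{i-1}$, the $n_i$ gradients of step $i$ are independent, with mean $h_{i-1}$ and second moment at most $2C_f^2\norm{e_{i-1}}^2+2\sigma^2$. The projection does not increase the distance to $\theta^*$, so
\[
\E[\norm{e_i}^2\mid\F_{i-1}]\le\norm{e_{i-1}}^2-2\gamma_i\langle h_{i-1},e_{i-1}\rangle+\frac{\gamma_i^2}{n_i}\Big(2C_f^2\norm{e_{i-1}}^2+2\sigma^2+(n_i-1)\norm{h_{i-1}}^2\Big).
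\]
By \eqref{eq:basic}, this gives
\[
\delta_i\le(1-2\mu\gamma_i+\eta_i\gamma_i)\delta_{i-1}+\nu_i\gamma_i,\qquad \nu_i=2\sigma^2\gamma_i/n_i\le K\eta_i .
\]
The multiplier is at least $(1-\mu\gamma_i)^2\ge0$, because $\eta_i\ge\mu^2\gamma_i$. Proposition~\ref{prop:main} now yields \eqref{eq:max}. Under \eqref{eq:doubling} we have $\kappa_t=1$, and \eqref{eq:original} follows from $(n_i-1)/n_i\le\ind{n_i>1}$.

It remains to treat the schedule \eqref{eq:poly}. By \eqref{eq:basic} we may replace $C_\nabla$ by $\min\{C_\nabla,C_f\}$, which does not increase $\pi_t$. Then both coefficients in
\[
\eta_i=C_\gamma i^{-\alpha}\big(C_\nabla^2\,n_i^\beta+(2C_f^2-C_\nabla^2)\,n_i^{\beta-1}\big)
\]
are positive. For $i\le j$ in $W_t$ we have $n_j/n_i\in[1/2,2]$, since $j\le 2i$, $|\rho|<1$ and $\lceil2x\rceil\le2\lceil x\rceil$. The exponents $\beta$ and $\beta-1$ lie in $[-1,1]$, so \eqref{eq:doubling} holds.
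\end{proof}

\subsection{Proofs for Section~\ref{sec:assg}}

\begin{proof}[Proof of Lemma~\ref{lem:fourth}]
Let $x_i=\Delta_i^{1/2}$ and $\xi_{i,j}=\nabla f_{i,j}(\theta_{i-1})-h_{i-1}$. Before projection, the error at step $i$ is $e_{i-1}-\gamma_ih_{i-1}-(\gamma_i/n_i)\sum_j\xi_{i,j}$. Adding the martingale differences $\xi_{i,j}$ one at a time, Proposition~\ref{prop:smooth} gives
\[
x_i\le\norm{e_{i-1}-\gamma_ih_{i-1}}_{L^4}^2+\frac{3\gamma_i^2}{n_i^2}\sum_{j=1}^{n_i}\norm{\xi_{i,j}}_{L^4}^2 .
\]
By \eqref{eq:basic}, the first term is at most $\big(1-2\mu\gamma_i+\gamma_i^2(C_f^2+(n_i-1)C_\nabla^2)/n_i\big)x_{i-1}$. By \eqref{eq:basic} and Assumptions~\ref{as:lip} and~\ref{as:noise},
\[
3\norm{\xi_{i,j}}_{L^4}^2\le3\big(\sigma+2C_fx_{i-1}^{1/2}\big)^2\le5\sigma^2+30C_f^2x_{i-1}.
\]
Therefore $x_i\le(1-2\mu\gamma_i+16\eta_i\gamma_i)x_{i-1}+5\sigma^2\gamma_i^2/n_i$. Apply Proposition~\ref{prop:main} with $16\eta_i$, $5\sigma^2\gamma_i/n_i$ and $K'$ in the roles of $\eta_i$, $\nu_i$ and $K$. The sequence $(16\eta_i)$ also satisfies \eqref{eq:doubling}, so its factor $\kappa_t$ equals $1$.
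\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:assg}]
Letting $\theta\to\theta^*$ along lines in \eqref{eq:basic} shows that $H\succeq\mu I$. Put
\[
\zeta_{i,j}=\nabla f_{i,j}(\theta_{i-1})-\nabla f_{i,j}(\theta^*)-h_{i-1},\qquad r_i=h_i-He_i .
\]
The update reads $\sum_j\nabla f_{i,j}(\theta_{i-1})=w_i(e_{i-1}-e_i)$. Summing over $i\le t$, we obtain
\begin{equation}\label{eq:decomp}
N_tH(\bar\theta_t-\theta^*)=-\sum_{i,j}\nabla f_{i,j}(\theta^*)+\sum_{i=1}^tw_i(e_{i-1}-e_i)-\sum_{i,j}\zeta_{i,j}-\sum_{i=0}^{t-1}n_{i+1}r_i .
\end{equation}
The first sum has independent centred terms, so its image under $H^{-1}$ has $L^2$ norm at most $(N_t\Lambda)^{1/2}$. The second sum equals $w_1e_0-w_te_t+\sum_{i=1}^{t-1}(w_{i+1}-w_i)e_i$.

In lexicographic order the $\zeta_{i,j}$ are martingale differences. Since centring does not increase a second moment, $\E\norm{\zeta_{i,j}}^2\le C_f^2\delta_{i-1}$. So the third sum has $L^2$ norm at most
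\[
C_f\Big(\sum_{i=1}^tn_i\delta_{i-1}\Big)^{1/2}\le n_1C_f\delta_0^{1/2}+C_f\Big(\sum_{i=1}^{t-1}n_{i+1}\delta_i\Big)^{1/2}.
\]
Finally, $r_i=\int_0^1(\nabla^2F(\theta^*+ve_i)-H)e_i\,dv$, so $\norm{r_i}_{L^2}\le C_\nabla'\Delta_i^{1/2}/2$. Multiply \eqref{eq:decomp} by $H^{-1}/N_t$ and apply the triangle inequality in $L^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Let $a=\alpha-\beta\rho_+$. Up to constant factors, $\gamma_t\asymp t^{-a}$, $N_t\asymp t^{1+\rho_+}$ and $w_t\asymp N_t^\phi$. Also $\sum_i\eta_i\gamma_i<\infty$, and
\[
\sum_{i\in W_t}\gamma_i\asymp\sum_{i=1}^t\gamma_i\asymp t^{1-a}\asymp N_t^{1-\phi}.
\]
As in the proof of Theorem~\ref{thm:ssg}, we may assume \eqref{eq:doubling} for every $t$. Lemma~\ref{lem:fourth} then gives $\delta_i\le\Delta_i^{1/2}=\Oh(1/w_{i+1})$, which is the first claim.

The sequence $(w_i)$ is eventually increasing, because $(n_i)$ is either non-decreasing or eventually equal to $1$. When $w_i\le w_{i+1}$, we have $(w_{i+1}-w_i)w_{i+1}^{-1/2}\le2(w_{i+1}^{1/2}-w_i^{1/2})$. Hence the first three terms in the bracket of Theorem~\ref{thm:assg} are $\Oh(w_t^{1/2})=\Oh(N_t^{\phi/2})$. Since $n_i/w_i=\gamma_i$, the last two are $\Oh(N_t^{1-\phi})$.
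\end{proof}

\section{Technical propositions}\label{sec:technical}

Theorem~\ref{thm:ssg} uses only the first of the two propositions below.

\begin{proposition}\label{prop:main}
Let $\mu$, $K$, $\gamma_i$, $\eta_i$ and $\nu_i$ be positive. Let $(x_i)$ be a non-negative sequence with $x_0\le K$ such that, for $1\le i\le t$,
\[
x_i\le q_ix_{i-1}+\nu_i\gamma_i,\qquad q_i:=1-2\mu\gamma_i+\eta_i\gamma_i\ge0,\qquad \nu_i\le K\eta_i .
\]
Define $s$ and $\kappa_t$ from these sequences as in \eqref{eq:kappa}. Then
\[
x_t\le\max\Big\{K\exp\Big(2\sum_{i=1}^t\eta_i\gamma_i-\mu\sum_{i\in W_t}\gamma_i\Big),\ \ \frac{\kappa_t}{\mu}\max_{i\in W_t}\nu_i\Big\}.
\]
\end{proposition}

\begin{proof}
Since $q_i\ge0$ and $1+z\le e^z$,
\begin{equation}\label{eq:step}
x_{i-1}\le y\ \text{ and }\ \nu_i\le cy\quad\Longrightarrow\quad x_i\le e^{(\eta_i+c-2\mu)\gamma_i}\,y .
\end{equation}
Let $R_0=K$ and $R_i=R_{i-1}\exp\big((2\eta_i-\mu\ind{i\in W_t})\gamma_i\big)$. By the choice of $s$, we have $K=R_0\le\dots\le R_{s-1}$. For $i\le s$ we may therefore use \eqref{eq:step} with $c=\eta_i$ and $y=R_{i-1}$, and induction gives $x_i\le R_i$.

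Let $M_s=\mu^{-1}\max_{i\in W_t}\nu_i$ and $M_i=M_{i-1}\exp\big((\eta_i-\mu)_+\gamma_i\big)$ for $s<i\le t$. Such an $i$ lies in $W_t$, so we may use \eqref{eq:step} with $c=\mu$ and $y=\max\{R_{i-1},M_{i-1}\}$. Induction gives
\[
x_i\le e^{(\eta_i-\mu)\gamma_i}\max\{R_{i-1},M_{i-1}\}\le\max\{R_i,M_i\}.
\]
Thus $x_t\le\max\{R_t,M_t\}$, which is the claim.
\end{proof}

The next inequality is known \cite{Pinelis,Rio}. We include its usual proof.

\begin{proposition}\label{prop:smooth}
If $X$ and $Y$ are random vectors in $L^4$ with $\E[Y\mid X]=0$, then $\norm{X+Y}_{L^4}^2\le\norm X_{L^4}^2+3\norm Y_{L^4}^2$.
\end{proposition}

\begin{proof}
For $\epsilon>0$, consider the positive polynomial $P(v)=\epsilon+\E\norm{X+vY}^4$. We have $P'(0)=4\E[\norm X^2\langle X,Y\rangle]=0$ and, by the Cauchy-Schwarz inequality,
\[
P''(v)\le12\,\E\big[\norm{X+vY}^2\norm Y^2\big]\le12\sqrt{P(v)}\,\norm Y_{L^4}^2 .
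\]
So $(\sqrt P)''\le P''/(2\sqrt P)\le6\norm Y_{L^4}^2$, and Taylor's formula gives $\sqrt{P(1)}\le\sqrt{P(0)}+3\norm Y_{L^4}^2$. Let $\epsilon\to0$.
\end{proof}

\end{document}
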